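\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{propo}{Proposition}
\DeclareMathOperator{\fix}{fix}

\begin{document}
\title{A Fixed-Point Proof that Distributed BH Attains the Global BH Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed Benjamini-Hochberg (BH) method of Pournaderi and Xiang,
each node of a network tests its own p-values at a level computed from
estimated proportions of true nulls. Their main result states that this
method has the same limiting false discovery rate (FDR) and power as BH
applied to the pooled p-values. We give a short, self-contained proof under
slightly weaker assumptions. Each threshold in the problem is the largest
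fixed point of a monotone map, and we pass to the limit directly in the
fixed-point equation. This requires only the pointwise law of large numbers.
Exponential tail bounds, uniform convergence of empirical distribution
functions, and perturbations of the level are all avoided.
\end{abstract}

\section{Introduction}

The Benjamini-Hochberg (BH) procedure~\cite{BH} controls the false discovery
rate (FDR) through a threshold that depends on all the p-values. When these
are spread over a network, exchanging them, as the QuTE algorithm~\cite{QuTE}
does, can be expensive. Pournaderi and Xiang~\cite{PX} showed that two
numbers per node suffice asymptotically if the nodes share an alternative
distribution: local BH tests at calibrated levels attain the FDR and power of
the global test~\cite[Proposition~1]{PX}.

The main task in proving this is to keep a BH threshold from exceeding its
expected limit, since the empirical distribution function could cross the BH
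line anywhere to the right of that limit. Following Genovese and
Wasserman~\cite{GW}, the proof in~\cite{PX} excludes the crossings one at a
time, using a Taylor expansion, Hoeffding's inequality and a union bound. It
then needs one perturbation argument for the drifting null proportion and
another for the estimated levels. The extended version~\cite{PX2} keeps this
approach and adds rates. A shorter route to the limit of a BH threshold goes
back to Storey, Taylor and Siegmund~\cite{STS} and Ferreira and
Zwinderman~\cite{FZ}. In its most compact forms known to us,
\cite[Lemma~2]{Dob} and \cite[Appendix~A]{Sun}, it treats a fixed level and a
continuous limiting distribution. One first obtains uniform convergence from
the Glivenko-Cantelli theorem or its proof, and then uses compactness to
separate the limiting curve from the line by a positive gap.

In this note, we dispense with both of those steps. A BH threshold satisfies
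$t_m=\phi_m(t_m)$ for a monotone map $\phi_m$. If $\phi_m\to\phi$ pointwise
and $\phi$ is right-continuous, then $u=\limsup t_m$ satisfies
$u\le\phi(u)$, and the expected limit is precisely the largest number with
that property. Estimated levels, drifting proportions and jumps of the
alternative distribution need no separate treatment.

The calibration identity \eqref{eq:key} below is the idea of~\cite{PX}. The
self-consistency of the BH threshold is well known~\cite{STS,BR}.
Lemma~\ref{lem:tarski} is the Knaster-Tarski theorem~\cite{Tarski} on an
interval, which \cite{PX2} already invokes for the existence of the limiting
threshold. Our lower bound on the thresholds and our final comparison of
counts are the usual ones~\cite{FZ,Dob}, and taking limits in a fixed-point
equation is itself a familiar device. What we add is the observation that
this device can replace all the uniform estimates.

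Section~II sets up the model. Section~III recalls the algorithm and contains
the whole proof, and Section~IV compares it with the earlier arguments.

\section{Background and Problem Settings}

\subsection{Multiple Testing and the BH Procedure}

Given $n$ p-values with order statistics $P_{(1)}\le\dots\le P_{(n)}$ and
$P_{(0)}=0$, the BH procedure at level $a\in(0,1)$ rejects the $\hat k$
smallest, where
\[
 \hat k=\max\{0\le k\le n: P_{(k)}\le ak/n\}.
\]
Its threshold is $\tau_{\mathrm{BH}}=a\hat k/n$. If a procedure makes $R$
rejections, $V$ of them false, and there are $m_1$ true alternatives, put
\[
 \mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{TDP}=\frac{R-V}{m_1\vee1}.
\]
The FDR and the power are the expectations of these two ratios. In a network,
$R$, $V$ and $m_1$ are totals over all nodes.

\subsection{The Distributed Model}

Fix a target level $\alpha\in(0,1)$ and a number of nodes $N$. The network
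holds $m$ independently generated hypotheses, the $k$-th of which is placed
at node $i$ with probability $q^{(i)}_{m,k}$. A hypothesis at node $i$ is
null with probability $r_0^{(i)}$. Its p-value lies in $[0,1]$ and has
distribution function $U(t)=\min\{t,1\}$, $t\ge0$, under the null and $F$
under the alternative. The p-values at node $i$ thus follow
$G(\cdot\,;r_0^{(i)})$, where
\[
 G(t;r)=rU(t)+(1-r)F(t).
\]
We do not assume that $F$ is concave or everywhere continuous.

\begin{assumption}\label{ass:model}
For each $i$, the number $r_0^{(i)}\in[0,1)$ does not depend on $m$, and
$\frac1m\sum_{k=1}^m q^{(i)}_{m,k}\to q^{(i)}$.
\end{assumption}

This covers Assumption~1 of~\cite{PX}, whether the convergent sequence there
is read as $q^{(i)}_{m,k}=q^{(i)}_k$ or as $q^{(i)}_{m,k}=q^{(i)}_m$. Some
limits $q^{(i)}$ may be zero. Define
\begin{gather*}
 r_0^*=\sum_{i=1}^N q^{(i)}r_0^{(i)}<1,\qquad
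 \beta^*=\frac{1/\alpha-r_0^*}{1-r_0^*}>1,\\
 \tau^*=\sup\{t:F(t)=\beta^*t\}.
\end{gather*}
The calibrated level for a null proportion $r\in[0,1)$ is
\[
 a(r)=\frac{1}{r+(1-r)\beta^*}\in(0,1).
\]
Then $a(r_0^*)=\alpha$. Writing $t=a(r)\big(rt+(1-r)\beta^*t\big)$ gives, for
$t\in[0,1]$,
\begin{equation}\label{eq:key}
 a(r)\,G(t;r)-t=a(r)(1-r)\big(F(t)-\beta^*t\big).
\end{equation}
In particular, the sign of the left side does not depend on $r$.

\section{Distributed BH via Largest Fixed Points}

\subsection{Algorithm}

The \emph{global BH procedure} is BH at level $\alpha$ on all $m$ p-values.
The \emph{distributed BH method} of~\cite{PX} runs as follows.
\begin{itemize}
\item[(1)] \textbf{Report}: Node $i$ sends the center its number of p-values
$m^{(i)}$ and an estimate $\hat r_0^{(i)}$ of $r_0^{(i)}$.
\item[(2)] \textbf{Aggregate}: The center returns $\hat\beta^*$, where
\[
 \hat r_0^*=\sum_{i=1}^N\frac{m^{(i)}}{m}\,\hat r_0^{(i)},\qquad
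 \hat\beta^*=\frac{1/\alpha-\hat r_0^*}{1-\hat r_0^*}.
\]
\item[(3)] \textbf{Test}: Node $i$ applies BH to its own p-values at level
\[
 \hat\alpha^{(i)}=\big(\hat r_0^{(i)}+(1-\hat r_0^{(i)})\hat\beta^*\big)^{-1}.
\]
\end{itemize}
An empty node rejects nothing. Any convention may be used when a level is
undefined or outside $(0,1)$; it will not affect the limits.

\begin{assumption}\label{ass:est}
Almost surely, as $m\to\infty$, $\hat r_0^{(i)}\to r_0^{(i)}$ at each node
with $q^{(i)}>0$, and $\hat r_0^{(i)}$ stays bounded at the other nodes.
\end{assumption}

This holds in~\cite{PX}, where strong consistency is assumed at every node.

\subsection{Thresholds as Largest Fixed Points}

By a \emph{monotone map} we mean a nondecreasing function
$\phi:[0,\infty)\to[0,1]$. For such a map let
\[
 \fix\phi=\sup\{t\ge0:t\le\phi(t)\}.
\]

\begin{lemma}[Knaster-Tarski]\label{lem:tarski}
The number $\fix\phi$ is a fixed point of $\phi$, and hence the largest one.
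\end{lemma}
\begin{proof}
Let $\tau=\fix\phi$. If $t\le\phi(t)$, then $t\le\phi(t)\le\phi(\tau)$.
Taking the supremum gives $\tau\le\phi(\tau)$. Therefore
$\phi(\tau)\le\phi(\phi(\tau))$, which forces $\phi(\tau)\le\tau$.
\end{proof}

The lemma identifies both kinds of threshold. First,
\begin{equation}\label{eq:pop}
 \tau^*=\fix(F/\beta^*).
\end{equation}
Second, if $C(t)$ counts how many of $n$ p-values are at most $t$, then BH at
level $a$ has threshold
\begin{equation}\label{eq:bh}
 \tau_{\mathrm{BH}}=\fix(aC/n).
\end{equation}
Indeed, with $\phi=aC/n$, the condition $P_{(k)}\le ak/n$ says that
$t\le\phi(t)$ at $t=ak/n$. The largest solution of this inequality is
$\fix\phi$, which has the form $ak/n$ because it is a value of $\phi$. The
fixed-point equation reads $C(\tau_{\mathrm{BH}})=\hat k$, so BH rejects
exactly the p-values that are at most $\tau_{\mathrm{BH}}$.

\begin{lemma}\label{lem:limit}
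Let $\phi_m,\phi$ be monotone maps with $\phi_m(s)\to\phi(s)$ for all
rational $s\ge0$. Suppose that $\phi$ is right-continuous, that
$\tau=\fix\phi>0$, and that $\phi(s)>s$ for all $s<\tau$ close to $\tau$.
Then $\fix\phi_m\to\tau$.
\end{lemma}
\begin{proof}
Let $t_m=\fix\phi_m$ and $u=\limsup t_m$. For rational $s>u$ and large $m$,
\begin{equation}\label{eq:step}
 t_m=\phi_m(t_m)\le\phi_m(s),
\end{equation}
so $u\le\phi(s)$. Letting $s\downarrow u$ gives $u\le\phi(u)$, whence
$u\le\tau$. For rational $s<\tau$ close to $\tau$, we eventually have
$s\le\phi_m(s)$, and so $s\le t_m$. Thus $\liminf t_m\ge\tau$.
\end{proof}

\subsection{Asymptotic Equivalence to the Global BH}

\begin{assumption}\label{ass:cross}
The derivative $F'(\tau^*)$ exists and differs from $\beta^*$.
\end{assumption}

Assumption~3 of~\cite{PX} also asks for continuity of the derivative. The
following statement therefore contains \cite[Proposition~1]{PX}.

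\begin{propo}\label{prop:main}
Suppose that Assumptions~\ref{ass:model}--\ref{ass:cross} hold and
$\tau^*>0$. Then, for both the distributed BH method and the global BH
procedure,
\[
 \mathrm{FDP}\to\alpha r_0^*,\qquad \mathrm{TDP}\to F(\tau^*)
\]
almost surely as $m\to\infty$. Consequently, both have limiting FDR
$\alpha r_0^*$ and limiting power $F(\tau^*)$.
\end{propo}

\begin{proof}
Regard the pooled sample as node $0$, with $m^{(0)}=m$, $q^{(0)}=1$,
$r_0^{(0)}=r_0^*$ and $\hat\alpha^{(0)}=\alpha$. Let $C^{(i)}(t)$ count the
p-values at node $i$ that are at most $t$, and let $W(t)$ count the null
p-values in the network that are at most $t$.

\emph{Step 1 (Law of large numbers).} A sum $X_m$ of $m$ independent
indicators has $\mathbb E(X_m-\mathbb EX_m)^4\le3m^2$. Hence
$\sum_m m^{-4}(X_m-\mathbb EX_m)^4$ has finite mean, and
$(X_m-\mathbb EX_m)/m\to0$ almost surely (Cantelli's strong law). By
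Assumption~\ref{ass:model}, almost surely, for all $0\le i\le N$ and all
rational $t\ge0$,
\begin{equation}\label{eq:lln}
\begin{gathered}
 m^{(i)}/m\to q^{(i)},\qquad W(t)/m\to r_0^*\,U(t),\\
 C^{(i)}(t)/m\to q^{(i)}G(t;r_0^{(i)}).
\end{gathered}
\end{equation}
Fix an outcome for which \eqref{eq:lln} and Assumption~\ref{ass:est} hold.
Then $\hat r_0^*\to r_0^*<1$, so $\hat\beta^*\to\beta^*$, and
$\hat\alpha^{(i)}\to a(r_0^{(i)})\in(0,1)$ whenever $q^{(i)}>0$.

\emph{Step 2 (Thresholds).} By \eqref{eq:pop}, $F(t)-\beta^*t$ vanishes at
$\tau^*$ and is negative to its right. Its derivative at $\tau^*$ is nonzero,
hence negative, and so
\begin{equation}\label{eq:cross}
 F(s)>\beta^*s\quad\text{for all $s<\tau^*$ close to $\tau^*$}.
\end{equation}
Take $0\le i\le N$ with $q^{(i)}>0$. For large $m$, the threshold at node $i$
is $\fix\phi_m$ by \eqref{eq:bh}, where
\[
 \phi_m(t)=\hat\alpha^{(i)}\frac{C^{(i)}(t)}{m^{(i)}}
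 \ \longrightarrow\ \phi(t)=a(r_0^{(i)})\,G(t;r_0^{(i)})
\]
at every rational $t\ge0$. The map $\phi$ is right-continuous, being a
multiple of a distribution function. By \eqref{eq:key}, $\phi(t)-t$ has the
sign of $F(t)-\beta^*t$ on $[0,1]$. Thus $\fix\phi=\tau^*$ by \eqref{eq:pop},
and Lemma~\ref{lem:limit} applies by \eqref{eq:cross}. The threshold at node
$i$ tends to $\tau^*$.

\emph{Step 3 (Rejections).} Take rationals $0\le s<\tau^*<s'$. The nodes with
$q^{(i)}=0$ hold $o(m)$ p-values. Apart from these, for large $m$, both
procedures reject every p-value in $[0,s]$ and none above $s'$. For either
procedure, therefore,
\begin{align*}
 C^{(0)}(s)-o(m)&\le R\le C^{(0)}(s')+o(m),\\
 W(s)-o(m)&\le V\le W(s')+o(m).
\end{align*}
Divide by $m$, apply \eqref{eq:lln}, and let $s,s'\to\tau^*$. Since $F$ is
continuous at $\tau^*$,
\[
 \frac Rm\to r_0^*\tau^*+(1-r_0^*)F(\tau^*)=\frac{\tau^*}{\alpha}>0,
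 \qquad \frac Vm\to r_0^*\tau^*.
\]
Also $m_1/m=1-W(1)/m\to1-r_0^*>0$. Taking ratios gives the limits of FDP and
TDP. Both ratios lie in $[0,1]$, so their expectations converge to the same
limits.
\end{proof}

\begin{remark}
Assumption~\ref{ass:cross} can be replaced by \eqref{eq:cross}. Its only
other use was the continuity of $F$ at $\tau^*$, and \eqref{eq:cross} gives
$F(\tau^*-)\ge\beta^*\tau^*=F(\tau^*)$.
\end{remark}

\begin{remark}
The limits of the FDR and the power remain valid if the convergence in
Assumption~\ref{ass:est} holds only in probability. Every subsequence then
has a further subsequence along which the estimators converge almost surely,
and the proof applies along it.
\end{remark}

\section{Discussion}

Lemma~\ref{lem:limit} takes the place of both the concentration lemma and the
plug-in lemma of the original proof~\cite[Lemmas~3 and~2]{PX}. Since it
allows any pointwise convergent sequence of maps, the limiting threshold is
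never studied at a perturbed level or null proportion. The Glivenko-Cantelli
route also rests on the pointwise law of large numbers and on the
description \eqref{eq:bh} of the threshold. It must then make the convergence
uniform and establish a gap, and here the single inequality \eqref{eq:step}
does the work of both.

Independence was used only to obtain \eqref{eq:lln}, so
Proposition~\ref{prop:main} also holds for dependent p-values that satisfy
these limits. Like the proposition it proves, the argument is qualitative.
The tail bounds in the appendix of~\cite{PX} and the rates in~\cite{PX2}
require the finer estimates given there.

\begin{thebibliography}{11}

\bibitem{BH}
Y.~Benjamini and Y.~Hochberg, ``Controlling the false discovery rate: A
practical and powerful approach to multiple testing,'' \emph{J. Roy. Statist.
Soc. B}, vol.~57, no.~1, pp.~289--300, 1995.

\bibitem{QuTE}
A.~Ramdas, J.~Chen, M.~J. Wainwright, and M.~I. Jordan, ``QuTE: Decentralized
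multiple testing on sensor networks with false discovery rate control,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2017; arXiv:2210.04334.

\bibitem{PX}
M.~Pournaderi and Y.~Xiang, ``Communication-efficient distributed multiple
testing for large-scale inference,'' arXiv:2201.13008, 2022.

\bibitem{GW}
C.~Genovese and L.~Wasserman, ``Operating characteristics and extensions of
the false discovery rate procedure,'' \emph{J. Roy. Statist. Soc. B},
vol.~64, no.~3, pp.~499--517, 2002.

\bibitem{PX2}
M.~Pournaderi and Y.~Xiang, ``On large-scale multiple testing over networks:
An asymptotic approach,'' arXiv:2211.16059, 2022.

\bibitem{STS}
J.~D. Storey, J.~E. Taylor, and D.~Siegmund, ``Strong control, conservative
point estimation and simultaneous conservative consistency of false discovery
rates: A unified approach,'' \emph{J. Roy. Statist. Soc. B}, vol.~66, no.~1,
pp.~187--205, 2004.

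\bibitem{FZ}
J.~A. Ferreira and A.~H. Zwinderman, ``On the Benjamini--Hochberg method,''
\emph{Ann. Statist.}, vol.~34, no.~4, pp.~1827--1849, 2006.

\bibitem{Dob}
E.~Dobriban, ``The Benjamini--Hochberg procedure can fail to control the FDR
for correlated two-sided Gaussian tests,'' arXiv:2607.12208, 2026.

\bibitem{Sun}
L.~Sun, ``Why the Benjamini-Hochberg procedure tolerates correlated noise and
when it does not,'' arXiv:2611.35461, 2026.

\bibitem{BR}
G.~Blanchard and E.~Roquain, ``Two simple sufficient conditions for FDR
control,'' \emph{Electron. J. Statist.}, vol.~2, pp.~963--992, 2008.

\bibitem{Tarski}
A.~Tarski, ``A lattice-theoretical fixpoint theorem and its applications,''
\emph{Pacific J. Math.}, vol.~5, no.~2, pp.~285--309, 1955.

\end{thebibliography}
\end{document}
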